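# Beyond Stochastic Predictions: The Price of Certifying the Repercussions of a Deterministic Regressor

Claude

*Autonomous unpublished manuscript*

## Abstract

Logged data can certify that a new model's repercussions are acceptable without any assumption on how predictions cause them. For real-valued predictions, the existing method requires the new model to add fresh noise to every prediction. This looks unavoidable, since no amount of logged data identifies the repercussions of a given deterministic regressor. We show that it can be avoided. Our algorithm, RHEA, returns an ordinary linear regressor with a finite-sample guarantee that holds for every measurable dependence of a bounded repercussion on the prediction. We also determine the accuracy that such a guarantee costs. Let $q$ be the number of coefficients minus the number of binding constraints. With at least two features, the optimal excess squared error has order $n^{-1/3}$, $n^{-4/11}$, $n^{-2/5}(\log n)^{1/5}$ and $n^{-2/5}$ for $q=0$, $q=1$, $q=2$ and $q\ge3$. The lower bounds hold for every algorithm at every regular, noisy instance. Stochastic linear models have optimal rate $n^{-2/5}$, so determinism is free, up to constants, exactly when $q\ge 3$.

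## 1 Introduction

Predictions inform decisions, and those decisions affect people in ways that are hard to model. Weber et al. [1] introduced THEIA, which constrains these repercussions with high confidence using only data logged under an earlier model. Their Appendix D.1 extends THEIA to regression, provided that both the old and the new model are stochastic.

We ask whether the new model really has to be stochastic, and how much accuracy is lost if it is not.

**Credit limit example.** A lender sets credit limits from predicted repayment capacity. It has data from a randomized pilot and must keep financial distress below a threshold in two age groups. It wants to publish a linear formula, so that identical applicants receive identical limits. However, no pilot applicant received exactly the limit that a prespecified formula would assign. Importance sampling therefore has nothing to reweight. Interpolating from nearby limits requires trusting that repercussions are smooth.

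The lender can instead draw the formula's coefficients at random, once. It must then show that most draws are acceptable, which is more than showing that the average draw is. We show that *pairs* of logged records supply the missing information.

**Contributions.** We prove that **1)** deterministic linear regressors can be certified without assumptions on bounded repercussions; **2)** RHEA attains the rates in Section 4; **3)** no valid algorithm improves on them at any regular, noisy instance, even by a logarithmic factor; and **4)** the corresponding rate for stochastic linear models is always $n^{-2/5}$.

## 2 Problem formulation

An *instance* $P$ consists of a law for $(X,Y)\in[0,1]^p\times[-1,1]$, with $p\ge1$, and a Markov kernel. The kernel gives the law of the repercussion $R\in[0,1]$ for each $(x,y)$ and each prediction $z\in\mathbb R$.

The dataset $D$ has $n$ i.i.d. records $(X_i,Y_i,\widehat Y_i,R_i)$. Given $(X_i,Y_i)$, the prediction $\widehat Y_i$ has a known density $\beta(X_i,\cdot)$.

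Let $d=p+1$ and $\phi(x)=(1,x)$. The model $\theta$ predicts $\theta\cdot\phi(x)$ and is chosen from a closed ball $\Theta\subset\mathbb R^d$. Put $A=1+\max_{\theta\in\Theta,x}|\theta\cdot\phi(x)|$. For a known $b>0$, we assume that $\beta\le1/b$ everywhere and that $\beta(x,z)\ge b$ for $|z|\le A$. A bounded regressor with added Gaussian noise qualifies.

**Quantifying repercussions.** Let $R^\theta$ be the repercussion under $\theta$. Given Boolean conditions $c_j$ and thresholds $\tau_j\in(0,1)$ for $j\le k$, define
$$L(\theta)=\mathbf E(Y-\theta\cdot\phi(X))^2,\qquad g_j(\theta)=\mathbf E[c_j(X,Y)(R^\theta-\tau_j)].$$
Each $g_j$ has the same sign as the conditional objective in [1].

**Algorithmic properties of interest.** A possibly randomized algorithm $a$ returns a model or NSF ("no solution found"). It is *valid* if it has the Seldonian property [2] at every instance and for every $j$:
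$$\Pr\big(a(D)\ne\mathrm{NSF},\ g_j(a(D))>0\big)\le\delta .$$

Setting $R=1$ on the hyperplane $z=\theta\cdot\phi(x)$ makes $\theta$ unacceptable without changing the law of $D$. So, if some group has positive probability, a valid algorithm cannot return any particular $\theta$ with probability above $\delta$.

## 3 Enforcing repercussion constraints

Split $D$ into halves $D_c$ and $D_f$, and let $m=|D_f|$. For now, fix one constraint and drop its index. Also fix a Gaussian $\nu=\mathcal N(\theta_c,\Sigma)$ with $\Sigma\succ0$, and a guess $\mu\in[-1,1]$ for the value of $g$ under $\nu$.

**Deriving estimates from pairs.** Write $\phi_i=\phi(X_i)$ and $V_i=c(X_i,Y_i)(R_i-\tau)$. If $X_i\ne X_l$ and $\theta\sim\nu$, then $(\theta\cdot\phi_i,\theta\cdot\phi_l)$ has a bivariate normal density $K_{il}$. Importance sampling thus applies to the pair. With sums over $D_f$, let
$$W_i=\frac{(V_i-\mu)\mathbf 1\{|\widehat Y_i|\le A\}}{\beta(X_i,\widehat Y_i)},\qquad
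\widehat Q=\frac1{m^2}\sum_{i\ne l}K_{il}(\widehat Y_i,\widehat Y_l)W_iW_l .$$
This estimates the mean of $(g(\theta)-\mu)^2$ under $\nu$, with no smoothing bias.

**Bounds on repercussions.** Let $\sigma_i^2=\phi_i^\top\Sigma\phi_i$ and $\Delta_{il}^2=\sigma_i^2\sigma_l^2-(\phi_i^\top\Sigma\phi_l)^2$. Define
$$\Lambda=\frac{13}{bm^2}\sum_i\frac1{\sigma_i}+\Big(\frac3{b^2m^4}\sum_{i\ne l}\frac1{\Delta_{il}}\Big)^{1/2}+\frac4m,$$
$$U=\mu+\sqrt{\frac3\delta\Big(2\widehat Q+\frac{15\Lambda}\delta\Big)_+}+\sqrt{\frac{2\log(3/\delta)}m}.$$
Set $U=\infty$ if two feature vectors in $D_f$ coincide.

**Theorem 1.** *At every instance, if $\theta\sim\nu$ is independent of $D_f$, then $\Pr(\theta\in\Theta,\ g(\theta)>U)\le\delta$.* **Proof.** See Appendix A. □

**Complete algorithm.** Candidate selection uses only $D_c$. Let $\hat L$ be the sample loss. Let $\mathcal K$ be a Lipschitz kernel supported in $[-1,1]$, with integral one and vanishing first and second moments. With $h_0=n^{-1/7}$, let $\hat g_j(\theta)$ be the average of
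$$\frac{c_j(X_i,Y_i)(R_i-\tau_j)}{h_0\,\beta(X_i,\widehat Y_i)}\,\mathcal K\Big(\frac{\widehat Y_i-\theta\cdot\phi_i}{h_0}\Big),$$
with the average clipped to $[-1,1]$. Let $\hat\theta(t)$ minimize $\hat L$ over $\Theta$ subject to $\hat g_j\le-t$ for all $j$. Finally, put
$$\varepsilon_n(q)=\Big(\frac{\sqrt{\ell_n}}n\Big)^{4/(12-\min(q,2))},\qquad
\ell_n=\begin{cases}\log n&\text{if }q=2\text{ or }p=1,\\1&\text{otherwise.}\end{cases}$$

> **Algorithm 1: RHEA.** Input: $D$, $\beta$, $\delta$, the constraints, and a margin factor $M\ge1$. Return NSF if either optimization is infeasible.
>
> 1. Let $\widehat{\mathcal B}=\{j:\hat g_j(\hat\theta(n^{-1/4}))\ge-n^{-1/8}\}$ and $\varepsilon=\varepsilon_n((d-|\widehat{\mathcal B}|)_+)$.
> 2. Let $\theta_c=\hat\theta(M\varepsilon)$ and $\mu_j=\hat g_j(\theta_c)$.
> 3. Let $\hat\gamma_j$ be the forward-difference gradient of $\hat g_j$ at $\theta_c$, with step $\sqrt\varepsilon$. Let $\Pi$ project onto the orthogonal complement of $\{\hat\gamma_j:j\in\widehat{\mathcal B}\}$.
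> 4. Set $\Sigma=\varepsilon\Pi+\varepsilon^2(I-\Pi)$ and compute each $U_j$ on $D_f$.
> 5. Draw one $\theta\sim\mathcal N(\theta_c,\Sigma)$. Return it if $\theta\in\Theta$ and every $U_j\le0$. Otherwise return NSF.

## 4 Theoretical results

**Theorem 2 (Validity).** *RHEA is valid for every $n\ge4$ and every $M$.* **Proof.** Condition on $D_c$ and apply Theorem 1. □

The following assumptions concern accuracy only. Validity holds whether or not they do.

**Assumption 1 (Regularity).** *$X$ has a bounded density, and each $g_j$ is $C^3$ on a neighborhood of $\Theta$. Some interior point $\theta^\star$ satisfies all constraints. The set $\mathcal B=\{j:g_j(\theta^\star)=0\}$ is nonempty, and the gradients $\gamma_j=\nabla g_j(\theta^\star)$, $j\in\mathcal B$, are linearly independent. For some $c_*>0$ and $\lambda_j>0$,*
$$L(\theta)+\sum_{j\in\mathcal B}\lambda_jg_j(\theta)\ge L(\theta^\star)+c_*|\theta-\theta^\star|^2\quad\text{for all }\theta\in\Theta. \tag{1}$$

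For convex $g_j$, inequality (1) follows from the Karush–Kuhn–Tucker conditions with positive multipliers.

**Assumption 2 (Noise).** *The variance of $R$ given any $(x,y,z)$ is at least $\sigma_0^2>0$.*

Let $q=d-|\mathcal B|$ and $\varepsilon_n=\varepsilon_n(q)$. The acceptable models within $t$ of the best one form the set
$$\Theta_t=\{\theta\in\Theta:\ g_j(\theta)\le0\text{ for all }j,\ L(\theta)\le L(\theta^\star)+t\}.$$

**Theorem 3 (Accuracy).** *Suppose Assumption 1 holds. For every $\eta>0$ there are $M_0$ and $C_0$ such that RHEA, run with any $M=M_n\in[M_0,\log n]$, satisfies*
$$\liminf_{n\to\infty}\Pr\big(a(D)\in\Theta_{C_0M\varepsilon_n}\big)\ge1-\eta .$$
**Proof.** See Appendix B. □

**Theorem 4 (Optimality at every instance).** *Suppose Assumptions 1 and 2 hold. There is a constant $C$ such that, for all $\kappa\in(0,1]$ and every sequence of valid algorithms $a_n$,*
$$\limsup_{n\to\infty}\Pr\big(a_n(D)\in\Theta_{\kappa\varepsilon_n}\big)\le2\delta+C\sqrt\kappa .$$
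**Proof.** See Appendix C. □

The algorithms in Theorem 4 need not split their data, and they may be tailored to the instance. For fixed $\delta<1/2$ and a large constant $M$, the two theorems give the optimal excess loss:

| Free coefficients | Two or more features | One feature |
|---|---|---|
| $q=0$ | $n^{-1/3}$ | $n^{-1/3}(\log n)^{1/6}$ |
| $q=1$ | $n^{-4/11}$ | $n^{-4/11}(\log n)^{2/11}$ |
| $q=2$ | $n^{-2/5}(\log n)^{1/5}$ | does not occur |
| $q\ge3$ | $n^{-2/5}$ | does not occur |

To interpret the exponents, write $\varepsilon=\varepsilon_n$. Put $s_a=\sqrt\varepsilon$ for $a\le q$ and $s_a=\varepsilon$ for $q<a\le d$. The set $\Theta_\varepsilon$ lies in a box with sides of order $s_a$. At a typical pair of individuals, the predictions of these models cover an area of order $s_1s_2$. About $n^2s_1s_2$ pairs of records are therefore informative, and they must resolve a squared error of $\varepsilon^2$. Indeed, $\varepsilon_n$ is the solution of
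$$n^2s_1s_2\,\varepsilon^4=\ell_n. \tag{2}$$

For comparison, a *stochastic linear model* is a distribution $\pi$ on $\Theta$ that is sampled afresh for each individual. Its loss and objectives are the $\pi$-averages of $L$ and $g_j$.

**Theorem 5 (Stochastic models).** *For stochastic linear models and any $q$, Theorem 4 holds with $n^{-2/5}$ in place of $\varepsilon_n$. Some valid algorithm satisfies Theorem 3 with the same replacement.* **Proof.** See Appendix D. □

## 5 A worked instance

Let $X$ be uniform and let $\Theta$ be centered at zero. Take as groups $k\le d$ disjoint balls with affinely independent centers. Let $\tau_j=1/2$, and let $R$ be Bernoulli with mean $1/2+z/(4A)$, clipped to $[1/4,3/4]$.

Then $g_j(\theta)=\gamma_j\cdot\theta$ near $\Theta$, with $\gamma_j=\mathbf E[c_j\phi]/(4A)$. Let $Y=\theta^\circ\cdot\phi(X)$, where $\theta^\circ$ is a small positive multiple of $(\mathbf E\phi\phi^\top)^{-1}\sum_j\gamma_j$. Both assumptions hold with $\theta^\star=0$ and $q=p+1-k$, so every rate in the table occurs.

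**What does determinism cost?** With two binding constraints, as our lender might have, the cost is polynomial in $n$ for one or two features. It is logarithmic for three features, and at most a constant factor for four or more.

**Is learning the bottleneck?** It is not. By Lemma 1 below, the uncertified model $\hat\theta(t)$ achieves excess loss $O(n^{-3/7}\log n)$ at every regular instance, which beats every entry of the table. The table measures the price of remaining valid if smoothness fails.

## 6 Related work

**Continuous actions.** Existing evaluations of deterministic policies assume a smooth response [3, 4], a semiparametric form [5], or membership in a kernel class [6]. Our candidate selection uses the estimator of [3], but our guarantee does not depend on its accuracy. Krishnamurthy et al. [7] avoid smoothness by competing with smoothed, stochastic policies. Prinster et al. [8] also control risk with stochastic policies. We know of no earlier version of Theorems 1–4.

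**Distribution-free inference.** With nonatomic covariates, distribution-free intervals for a conditional mean cannot shrink to zero [9]. The closest precedent for Theorem 1 is Lee and Barber [10]. For discrete covariates, they estimate a pilot's squared error from repeated values and convert it into coverage at a random point. Robins and van der Vaart [11] similarly build confidence sets from quadratic estimates. We use that strategy where no value repeats, because two records can still lie on a common random hyperplane.

**Derandomization.** Cotter et al. [12] make stochastic classifiers deterministic by hashing their inputs. The resulting model generally leaves the original class. Guarantees for a single draw from a distribution over models appear in [13].

**Proof techniques.** The regularizing effect of hyperplane averages is classical [14], and our pair count resembles Córdoba's Kakeya argument [15], including its logarithm. The lower bound combines the second-moment method [16] with Stein's equation [17]. Its integration by parts against the score is related to the score attack [18].

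## 7 Conclusions

Model-free guarantees on repercussions do not require noisy predictions from the new model. One random draw of its coefficients suffices, and the cost in accuracy depends on how many coefficients the binding constraints leave free.

The logging model must still be stochastic, and the repercussion kernel must not change in response to the draw. Our rates hold for fixed $p$ and $\delta$. The constants are conservative, and we have not evaluated RHEA empirically.

# Appendix

Constants $c,C>0$ may depend on the instance and the fixed problem data, but not on $n$, $M$, $\kappa$ or $\rho$. In Appendices B–D, $n$ is sufficiently large.

## A Proof of Theorem 1

Let $r(x,z)$ be the mean of $c(X,Y)(R-\tau)$ given $X=x$ and prediction $z$, so that $g(\theta)=\mathbf E\,r(X,\theta\cdot\phi(X))$. Define
$$f_i(z)=(r(X_i,z)-\mu)\mathbf 1\{|z|\le A\},\qquad G(\theta)=\frac1m\sum_if_i(\theta\cdot\phi_i),\qquad Q=\int G^2\,d\nu .$$

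Condition on the features in $D_f$. We may assume they are distinct, since otherwise $U=\infty$. For bounded $\psi$,
$$\mathbf E[W_i\psi(\widehat Y_i)]=\int f_i\psi,\qquad \mathbf E[W_i^2\psi(\widehat Y_i)^2]\le\frac4b\int\psi^2. \tag{3}$$

Let $H_{il}=K_{il}(\widehat Y_i,\widehat Y_l)W_iW_l$. By (3), $\mathbf EH_{il}=\int f_i(\theta\cdot\phi_i)f_l(\theta\cdot\phi_l)\,d\nu$. Only the diagonal terms of $Q$ are missing from $\mathbf E\widehat Q$, so
$$0\le Q-\mathbf E\widehat Q\le4/m\le\Lambda .$$

Hoeffding's decomposition gives
$$m^4\operatorname{Var}\widehat Q\le4\sum_i\mathbf E\Big(\sum_{l\ne i}\mathbf E[H_{il}\mid\text{record }i]\Big)^2+2\sum_{i\ne l}\mathbf EH_{il}^2 .$$
Since $\iint K_{il}^2=1/(4\pi\Delta_{il})$, applying (3) twice gives $\mathbf EH_{il}^2\le4/(\pi b^2\Delta_{il})$.

Let $K_i$ be the density of $\theta\cdot\phi_i$. The inner sum above equals $W_i\psi_i(\widehat Y_i)$, where
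$$\psi_i(z)=K_i(z)\,\mathbf E_\nu[mG(\theta)-f_i(\theta\cdot\phi_i)\mid\theta\cdot\phi_i=z].$$
By Jensen's inequality, $\int\psi_i^2\le(2m^2Q+8)/(\sqrt{2\pi}\,\sigma_i)$. Combining these bounds,
$$\operatorname{Var}\widehat Q\le\Big(\frac{13}{bm^2}\sum_i\frac1{\sigma_i}\Big)\Big(Q+\frac4{m^2}\Big)+\frac3{b^2m^4}\sum_{i\ne l}\frac1{\Delta_{il}}\le\Lambda Q+\Lambda^2 .$$
For any $\alpha\in(0,1)$, Chebyshev's inequality now shows that, with probability at least $1-\alpha$,
$$|\widehat Q-\mathbf E\widehat Q|\le\sqrt{(\Lambda Q+\Lambda^2)/\alpha}\le Q/2+3\Lambda/(2\alpha). \tag{4}$$

Take $\alpha=\delta/3$. Each of the following fails with probability at most $\alpha$.

- $Q\le2\widehat Q+5\Lambda/\alpha$, by (4).
- $G(\theta)\le\sqrt{Q/\alpha}$, by Markov's inequality given $D_f$.
- If $\theta\in\Theta$, then $g(\theta)\le\mu+G(\theta)+\sqrt{2\log(1/\alpha)/m}$. Here we condition on $\theta$ alone and apply Hoeffding's inequality, since $\mu+G(\theta)$ averages the i.i.d. variables $r(X_i,\theta\cdot\phi_i)\in[-1,1]$.

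When all three hold and $\theta\in\Theta$, we have $g(\theta)\le U$. □

## B Proof of Theorem 3

By (1), every $\theta\in\Theta_t$ satisfies
$$c_*|\theta-\theta^\star|^2+\sum_{j\in\mathcal B}\lambda_j|g_j(\theta)|\le t. \tag{5}$$
We first establish two lemmas.

**Lemma 1.** *Let $t_n=n^{-3/7}\log n$. With probability tending to one, $\hat L$ and all $\hat g_j$ have error at most $t_n$ on $\Theta$, and $\hat\theta(t)\in\Theta_{Ct}$ for all $t\in[t_n,n^{-1/4}]$.*

*Proof.* Let $e_0$ be the intercept direction. Before clipping,
$$\mathbf E\hat g_j(\theta)=\int\mathcal K(u)g_j(\theta+h_0ue_0)\,du=g_j(\theta)+O(h_0^3).$$
The summands have size and variance $O(1/h_0)$, and they are $O(h_0^{-2})$-Lipschitz in $\theta$. Bernstein's inequality on a net of polynomial size bounds the uniform error by $O_P(h_0^3+\sqrt{\log n/(nh_0)})=o_P(t_n)$. The same argument handles $\hat L$.

Suppose all errors are at most $t_n$. Choose $w$ with $\gamma_j\cdot w=1$ for $j\in\mathcal B$. The point $\theta'=\theta^\star-3tw\in\Theta$ has $g_j(\theta')\le-2t$ for all $j$, so it is feasible for the program defining $\hat\theta(t)$. Hence $L(\hat\theta(t))\le L(\theta')+2t\le L(\theta^\star)+Ct$. Also, $g_j(\hat\theta(t))\le-t+t_n\le0$. □

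We also need a domination property. If $\varrho$ is independent of $X$ and uniform on $[1,2]$, then $\varrho\phi(X)$ has a bounded density with bounded support. Therefore
$$\operatorname{Law}(\varrho\phi(X))\le C\,\mathcal N(0,I_d). \tag{6}$$

**Lemma 2.** *If $\Sigma$ is independent of $D_f$ and has eigenvalues $s_1^2,\dots,s_d^2$, then $\Lambda=O_P(\varepsilon^2)$, uniformly in its eigenvectors.*

*Proof.* Both $\sigma_i$ and $\Delta_{il}$ are homogeneous in the feature vectors. By (6), up to constants, we may bound the tails of their reciprocals with $\phi_i,\phi_l$ replaced by independent standard Gaussian vectors $N,N'$.

In the eigenbasis of $\Sigma$, the Cauchy–Binet formula gives
$$\Delta^2\ge s_1^2\sum_{a\ge2}s_a^2(N_1N_a'-N_aN_1')^2\ \overset{d}{=}\ s_1^2\,\chi_2^2\sum_{a\ge2}s_a^2N_a^2,$$
where $\chi_2$ is an independent chi variable with two degrees of freedom. Note that $\mathbf E\chi_2^{-1}<\infty$.

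If $\ell_n=1$, then $d\ge3$ and $s_3=s_2$, so $\mathbf E[s_1s_2/\Delta_{il}]\le C$. Otherwise, the term $a=2$ gives $\Pr(s_1s_2/\Delta_{il}>u)\le C/u$. With probability $1-O(1/n)$, none of these variables exceeds $n^3$, and their means truncated at $n^3$ are $O(\log n)$. In both cases,
$$m^{-2}\sum_{i\ne l}\Delta_{il}^{-1}=O_P\big(\ell_n/(s_1s_2)\big).$$
By (2), the middle term of $\Lambda$ is $O_P(\varepsilon^2)$.

Likewise, $\sigma^2\ge s_1^2N_1^2+s_2^2N_2^2$. The average of $1/\sigma_i$ is thus $O_P(1/s_1)$ if $s_1=s_2$. In the remaining case $s_2=s_1\sqrt\varepsilon$, it is $O_P(\log n/s_1)$. So the other two terms of $\Lambda$ are $O_P(1/(n\sqrt{s_1s_2}))=O_P(\varepsilon^2)$. □

**Proof of Theorem 3.** Condition on $D_c$ in the event of Lemma 1. By (5), $\widehat{\mathcal B}=\mathcal B$ and $|\theta_c-\theta^\star|^2\le CM\varepsilon$. Also, $-CM\varepsilon\le\mu_j\le-M\varepsilon$ for $j\in\mathcal B$, while $\mu_j\le-c$ for $j\notin\mathcal B$.

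The finite differences satisfy
$$|\hat\gamma_j-\nabla g_j(\theta_c)|\le C(\sqrt\varepsilon+t_n/\sqrt\varepsilon)\le C\sqrt\varepsilon .$$
Hence $\Pi$ has rank $q$, and Lemma 2 applies.

For $\theta=\theta_c+u\in\Theta$,
$$|g_j(\theta)-\mu_j|\le t_n+|\hat\gamma_j\cdot u|+C\sqrt\varepsilon\,|u|+C|u|^2 .$$
If $j\in\mathcal B$, then $\Pi\hat\gamma_j=0$, so every term on the right has $L^2(\nu)$ norm $O(\varepsilon)$. Moreover, $\nu(\Theta^c)\le C\,\mathbf E|u|^4=O(\varepsilon^2)$. It follows that
$$\mathbf EQ_j\le\int_\Theta(g_j-\mu_j)^2d\nu+4\nu(\Theta^c)+4/m=O(\varepsilon^2).$$

By (4) and Lemma 2, $\widehat Q_j=O_P(\varepsilon^2)$. Thus $U_j$ and $g_j(\theta)$ both equal $\mu_j+O_P(\varepsilon)$, uniformly in $M\le\log n$. For $j\notin\mathcal B$, the same argument gives $\mu_j+O_P(\sqrt\varepsilon)$.

For large $M_0$, RHEA therefore returns an acceptable model with limiting probability at least $1-\eta/2$. Finally, the left side of (1) is smooth and has an interior minimum at $\theta^\star$, so
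$$L(\theta)-L(\theta^\star)\le C|\theta-\theta^\star|^2+\sum_{j\in\mathcal B}\lambda_j|g_j(\theta)|=O_P(M\varepsilon).\qquad\square$$

## C Proof of Theorem 4

We add a random perturbation to the repercussions that the data can barely detect. We then show that, even given the data, it makes the returned model unacceptable about half the time. It suffices to treat small $\kappa$. Put $\rho=\sqrt\kappa$ and fix $j\in\mathcal B$. Since $\gamma_j\neq0$, we have $\Pr(c_j=1)>0$.

**Perturbed instances.** Let
$$S=\frac{R-\mathbf E[R\mid x,y,z]}{\operatorname{Var}(R\mid x,y,z)},\qquad\text{so that } |S|\le\sigma_0^{-2}.$$
For a measurable $F(x,z)$ with $|F|\le\sigma_0^2/2$, multiply the repercussion kernel by $1+FS$. This defines an instance $P_F$. One record has likelihood ratio $1+FS$, and the objective becomes
$$g_j^F(\theta)=g_j(\theta)+\mathbf E[c_jF(X,\theta\cdot\phi(X))]. \tag{7}$$

**Step 1: Coordinates.** Choose an orthonormal basis $e_1,\dots,e_d$ whose first $q$ vectors are orthogonal to all binding gradients. Let $\theta\in\Theta_\varepsilon$. By (5) and Taylor's theorem, each binding gradient has inner product $O(\varepsilon)$ with $\theta-\theta^\star$. Hence the coordinates $u_a=e_a\cdot(\theta-\theta^\star)$ satisfy $|u_a|\le Cs_a$.

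Let $\mathcal X=\{x:|e_1\cdot\phi(x)|\ge c\}$, with $c$ small enough that $p_0=\Pr(c_j=1,X\in\mathcal X)>0$. On $\mathcal X$, define
$$\xi(x)=\frac{e_2\cdot\phi(x)}{e_1\cdot\phi(x)},\qquad\zeta(x,z)=\frac{z-\theta^\star\cdot\phi(x)}{e_1\cdot\phi(x)} .$$
The function $\xi$ is bounded on $\mathcal X$. By (6), the law of $\xi(X)$ is at most $C$ times the Cauchy law. Setting $s_3=0$ if $d=2$, the graph of $\theta$ over $\mathcal X$ satisfies
$$\zeta=u_1+u_2\xi+O(s_3). \tag{8}$$

**Step 2: A random perturbation.** Let $\mathcal H=\{1\}$ if $\ell_n=1$. Otherwise, let $\mathcal H$ consist of the powers of two in $[n^{-1/10},n^{-1/20}]$. Then $J=|\mathcal H|\asymp\ell_n$, and in every case $s_3\le s_2h$ for all $h\in\mathcal H$.

For $\iota=(h,i,l)\in\mathcal H\times\mathbb Z^2$, define the bump
$$\Psi_\iota(x,z)=\mathbf 1\{x\in\mathcal X,\ ih\le\xi(x)<(i+1)h\}\Big(1-\Big|\frac{\zeta(x,z)}{s_2h}-l\Big|\Big)_+ .$$
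Keep those with $|i|\le C/h$ and $|l|\le Cs_1/(s_2h)$. For large enough $C$, the bumps of each scale sum to one on the graph over $\mathcal X$ of every $\theta\in\Theta_\varepsilon$. The *cells* $\{\Psi_\iota>0\}$ have three properties.

- **(a)** There are $O(s_1/(s_2h^2))$ cells of scale $h$. Each contains $(X,\widehat Y)$ with probability $O(s_2h^2)$.
- **(b)** A point lies in at most two cells per scale. A cell meets $O(1)$ cells of each equal or coarser scale.
- **(c)** By (8), the graph of $\theta\in\Theta_\varepsilon$ meets $O(1/h)$ cells of scale $h$.

Let $v=\rho^2\varepsilon^2/J$ and $a_\iota=\sqrt{v/h}$, and let $\omega$ be a standard Gaussian vector. Set
$$F_\omega=\operatorname{clip}\Big(\sum_\iota a_\iota\omega_\iota\Psi_\iota\Big).$$
Here $\operatorname{clip}$ is a fixed smooth $1$-Lipschitz function, bounded by $\sigma_0^2/2$ and equal to the identity near zero.

The event $\Omega=\{\max_\iota|\omega_\iota|\le\log n\}$ has probability tending to one. On $\Omega$ the sum is uniformly $o(1)$, so no clipping occurs. Then (7) becomes
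$$g_j^{F_\omega}(\theta)=g_j(\theta)+t(\theta)\cdot\omega,\qquad t_\iota(\theta)=a_\iota\,\mathbf E[c_j\Psi_\iota(X,\theta\cdot\phi(X))].$$
At scale $h$, these expectations are each $O(h)$ and sum to $p_0$. By (c), only $O(1/h)$ are nonzero. Their squares therefore sum to order $h$, which gives
$$|t(\theta)|^2\asymp Jv=\rho^2\varepsilon^2\qquad\text{for }\theta\in\Theta_\varepsilon. \tag{9}$$

**Step 3: The perturbation is hard to detect.** Let $\Gamma_{\iota\iota'}=na_\iota a_{\iota'}\mathbf E_P[\Psi_\iota\Psi_{\iota'}S^2]$. By (a), (b) and (2),
$$\|\Gamma\|_F^2\le C\sum_{h'\le h}\frac{s_1}{s_2h'^2}\cdot\frac{n^2v^2}{hh'}\cdot(s_2h'^2)^2=Cn^2s_1s_2v^2\sum_{h'\le h}\frac{h'}h\le C\rho^4 .$$

Consider the mixture of $P_{F_\omega}^n$ conditioned on $\Omega$, and let $\omega'$ be an independent copy of $\omega$. Under $P^n$, the mixture's likelihood ratio has second moment
$$\mathbf E\big[(1+\omega^\top\Gamma\omega'/n)^n\mid\omega,\omega'\in\Omega\big]\le\frac{\mathbf Ee^{\omega^\top\Gamma\omega'}}{\Pr(\Omega)^2}=\frac{\det(I-\Gamma^2)^{-1/2}}{\Pr(\Omega)^2}\le\frac{(1-\|\Gamma\|_F^2)^{-1/2}}{\Pr(\Omega)^2}.$$
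The unconditioned mixture is thus within $C\rho^2+o(1)$ of $P^n$ in total variation.

**Step 4: No model can be chosen to avoid it.** Write $\overline{\Pr}$ and $\overline{\mathbf E}$ for the joint law of $\omega$, the data $D\sim P^n_{F_\omega}$, and the algorithm's randomness. Let $\bar t=t/|t|$, and define the score
$$Z=\nabla_\omega\sum_{i=1}^n\log\big(1+F_\omega(X_i,\widehat Y_i)S_i\big).$$
We claim that
$$\overline{\mathbf E}\sup_{\theta\in\Theta_\varepsilon}|\bar t(\theta)\cdot Z|\le C\rho+o(1). \tag{10}$$

Fix $\omega$ and a unit vector $w$. Then $w\cdot Z$ is a sum of $n$ i.i.d. centered terms. By (b) and Cauchy–Schwarz, the square of each term is at most $CJ\sum_\iota w_\iota^2a_\iota^2\Psi_\iota^2$. So each term is $O(\varepsilon n^{1/20})$, and (a) and (2) give
$$\operatorname{Var}(w\cdot Z)\le CJnvs_2\max\mathcal H=C\rho^2\sqrt{\ell_ns_2/s_1}\,\max\mathcal H .$$

If $\ell_n=1$ and $s_1=s_2$, there are only $O(1)$ bumps. Then $\overline{\mathbf E}|Z|\le C\rho$, which proves (10).

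In every other case, the variance and the terms are both $O(n^{-c})$. For fixed $\rho$, both $|Z|$ and the Lipschitz constant of $\bar t$ on $\Theta_\varepsilon$ are bounded by a power of $n$. Bernstein's inequality on a net of polynomial size then bounds the expected supremum by $o(1)$, uniformly in $\omega$. This proves (10).

**Step 5: Conclusion.** Let $\theta=a_n(D)$ and $E=\{\theta\in\Theta_{\kappa\varepsilon}\}$, with this set still defined by $P$. On $E$, put $T=\bar t(\theta)\cdot\omega$. By (5) and (9), on $E\cap\Omega\cap\{T>0\}$,
$$g_j^{F_\omega}(\theta)\ge-\kappa\varepsilon/\lambda_j+c\rho\varepsilon T .$$
This is positive when $T>x_0:=C\rho$. Validity at each $P_{F_\omega}$ therefore gives
$$\overline{\Pr}(E,\ T>x_0)\le\delta+o(1). \tag{11}$$

Let $\Phi$ be the standard normal distribution function. Stein's equation
$$f'(x)-xf(x)=\mathbf 1\{x\le x_0\}-\Phi(x_0)$$
has an absolutely continuous solution with $|f|\le1$ and $|f'|\le1$ [17, Lemmas 2.2–2.3].

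Given $D$ and the algorithm's randomness, both $E$ and $\bar t(\theta)$ are fixed. The density of $\omega$ is then proportional to $e^{-|\omega|^2/2}\prod_i(1+F_\omega S_i)$. Integrating by parts in the direction $\bar t(\theta)$ gives
$$\overline{\mathbf E}\big[\mathbf 1_E(f'(T)-Tf(T))\big]=-\overline{\mathbf E}\big[\mathbf 1_Ef(T)\,\bar t(\theta)\cdot Z\big].$$
By (10) and then Step 3,
$$\overline{\Pr}(E,\ T>x_0)\ge(1-\Phi(x_0))\overline{\Pr}(E)-C\rho-o(1)\ge\tfrac12\Pr\nolimits_P(E)-C\rho-o(1).$$
Together with (11), this yields $\limsup_n\Pr_P(E)\le2\delta+C\sqrt\kappa$. □

## D Proof of Theorem 5

Let $\varepsilon=n^{-2/5}$.

**Upper bound.** Let $\pi$ add uniform noise on $[-\sqrt\varepsilon,\sqrt\varepsilon]$ to the intercept of $\theta_c=\hat\theta(M\varepsilon)$. Return NSF unless $\theta_c$ exists and $\pi$ is supported in $\Theta$.

On $D_f$, the ordinary importance sampling estimate of $g_j(\pi)$ is unbiased, with variance at most $(2bm\sqrt\varepsilon)^{-1}=O(\varepsilon^2)$. Return $\pi$ only if every estimate is at most $-(2bm\delta\sqrt\varepsilon)^{-1/2}$. This algorithm is valid by Chebyshev's inequality.

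Under Assumption 1, Lemma 1 and Taylor's theorem give $g_j(\pi)\le-M\varepsilon+C\varepsilon$ with probability tending to one. For large $M_0$, the model is therefore acceptable and passes the test with limiting probability at least $1-\eta$. Its loss is $L(\theta_c)+\varepsilon/3\le L(\theta^\star)+CM\varepsilon$.

**Lower bound.** Suppose $\pi$ is acceptable and has excess loss at most $\kappa\varepsilon$. Integrating (1) gives $\int|\theta-\theta^\star|^2d\pi\le C\kappa\varepsilon$ and $g_j(\pi)\ge-C\kappa\varepsilon$ for $j\in\mathcal B$.

Use the instance $P_F$ of Appendix C with
$$F(x,z)=\sqrt\kappa\,\varepsilon\,\mathbf 1\{|z-\theta^\star\cdot\phi(x)|\le\sqrt\varepsilon\}.$$
By (7) and Markov's inequality,
$$g_j^F(\pi)\ge-C\kappa\varepsilon+\sqrt\kappa\,\varepsilon\,\big(\Pr(c_j=1)-C\kappa\big),$$
which is positive for small $\kappa$. Under $P_F$, a valid algorithm thus returns such a $\pi$ with probability at most $\delta$. Since
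$$\chi^2(P_F^n\,\|\,P^n)\le\exp(C\kappa n\varepsilon^{5/2})-1\le C\kappa,$$
it does so under $P$ with probability at most $\delta+C\sqrt\kappa$. □
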